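\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\SE}{\mathrm{SE}}
\newcommand{\Hv}{\vec{H}_{\mathrm{vert}}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{A short proof of Podobryaev's theorem \\ on symmetries of the exponential map}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

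\maketitle

\begin{abstract}
We study the exponential map of a smooth left-invariant Hamiltonian on a Lie group, with the flow defined for all positive times. An automorphism or an anti-automorphism of the group whose dual differential preserves the Hamiltonian induces a symmetry of this map. A.\,V.~Podobryaev obtained this result by symplectic reduction and reconstruction, for connected groups whose generic coadjoint stabilizer is connected and at most one-dimensional. We prove it by writing down the symmetric extremal and substituting it into the Hamiltonian system. The proof needs no condition on stabilizers and covers every initial covector.
\end{abstract}

\section*{Introduction}

Let $G$ be a Lie group with Lie algebra $\g$. For a curve $g_\tau$ in $G$ we write $g_\tau^{-1}\dot g_\tau \in \g$ for its velocity moved to the identity by the left shift. A left-invariant optimal control problem with fixed time $t>0$ and fixed endpoint has the form
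\begin{equation}
\label{eq-problem}
g_\tau^{-1}\dot g_\tau = F(u_\tau), \qquad g_0=\id, \qquad g_t = q, \qquad \int_0^t \varphi(u_\tau)\,d\tau \rightarrow \min,
\end{equation}
where the control takes values in $U\subset\R^n$, and $F:U\rightarrow\g$, $\varphi:U\rightarrow\R$. Suppose that the maximized Hamiltonian
$$
H(p)=\max_{u\in U}\bigl(\langle p,F(u)\rangle-\varphi(u)\bigr)
$$
is defined and smooth on $\g^*$. Identify $T^*G$ with $G\times\g^*$ by left shifts. Then the \emph{normal extremals} of the Pontryagin maximum principle are the solutions $(g_\tau,p_\tau)$ of the Hamiltonian system (see~\cite{agrachev-sachkov})
\begin{equation}
\label{eq-system}
g^{-1}\dot g=d_pH, \qquad \dot p=\Hv(p).
\end{equation}
Here $d_pH\in(\g^*)^*=\g$, and the \emph{vertical part} $\Hv$ is given by
\begin{equation}
\label{eq-vertical}
\langle \Hv(p),\eta\rangle=\langle p,[d_pH,\eta]\rangle, \qquad \eta\in\g.
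\end{equation}
The curves $g_\tau$ are the \emph{extremal trajectories}. System~\eqref{eq-system} makes sense for any $H\in C^\infty(\g^*)$. We assume that its solutions exist for all positive times. This assumption is implicit in the following definitions, which are those of~\cite{podobryaev} (see also Remark~\ref{rem-incomplete}).

\begin{definition}
The \emph{exponential map} $\Exp:\g^*\times\R_+\rightarrow G$ is given by $\Exp(p,t)=g_t$, where $(g_\tau,p_\tau)$ is the solution of~\eqref{eq-system} that starts at $(\id,p)$.
\end{definition}

\begin{definition}
Let $\mathcal{W}\subset\g^*$ be open and dense. A diffeomorphism $s$ of $\mathcal{W}\times\R_+$ and a diffeomorphism $T$ of $G$ form a \emph{symmetry $(s,T)$ of the exponential map} if $\Exp\circ s=T\circ\Exp$ on $\mathcal{W}\times\R_+$.
\end{definition}

Symmetries are used to find \emph{Maxwell points}, the common endpoints of distinct extremal trajectories of equal duration and cost. These points in turn give upper bounds for the time at which optimality is lost. One usually starts from a symmetry of $\Hv$ and has to extend it to the exponential map. This has been done by separate computations in many problems, among them the following.
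\begin{enumerate}
\item The generalized Dido problem (Yu.\,L.~Sachkov~\cite{sachkov-dido}).
\item The sub-Riemannian problem on $\SE_2$ (I.~Moiseev, Yu.\,L.~Sachkov~\cite{moiseev-sachkov}).
\item Optimal rolling of a sphere over a plane (Yu.\,L.~Sachkov~\cite{sachkov-sphere}).
\item Sub-Riemannian problems on a class of solvable three-dimensional groups (A.~Da~Silva, L.~Grama, D.\,D.~Novaes, M.~Quispe~Tusco~\cite{dasilva}).
\end{enumerate}

A general extension theorem is due to A.\,V.~Podobryaev~\cite[Theorem~1]{podobryaev}; see also~\cite{podobryaev-2019}, and~\cite{podobryaev-2021} for a construction of Maxwell points.\footnote{Our comparisons and numbering refer to the arXiv text of~\cite{podobryaev}. We have not seen the full texts of its journal version or of~\cite{podobryaev-2019,podobryaev-2021}.} It assumes that $G$ is connected and that the generic coadjoint stabilizer is connected and of dimension at most one. The hard case is that of a symmetry reversing $\Hv$. There the proof compares a left-invariant and a right-invariant Hamiltonian flow. Momentum maps show that the two endpoints lie on one orbit of a stabilizer. Then two principal connections are constructed, and the horizontal lifts and the remaining phases are compared in turn.

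Our proof replaces all of this by one substitution. We run the extremal backwards, shift its new starting point to the identity, and apply an automorphism of $G$. The chain rule shows that the result solves~\eqref{eq-system}, and its endpoint can be read off. Besides the chain rule we use only the uniqueness of solutions of an ordinary differential equation and their smooth dependence on initial data.

The ingredients are not new. The formula for the symmetry is Podobryaev's. Reflecting a solution in time is the basic device in the theory of reversible systems~\cite{lamb-roberts}. The closest argument known to us is~\cite[Proposition~5.2]{moiseev-sachkov}, where the reflected trajectories on $\SE_2$ are found by integration in coordinates. Our contribution is to express such trajectories through the group law alone, so that one verification serves all Lie groups.

Section~\ref{section-result} states the theorem and compares it with the original one. Section~\ref{section-proof} contains the whole proof. Section~\ref{section-examples} gives three examples, on which the proof does not depend.

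\section{\label{section-result}The main result}

An \emph{anti-automorphism} of $G$ is a diffeomorphism $S$ with $S(gh)=S(h)S(g)$. For a linear map $\sigma:\g\rightarrow\g$ the dual map is defined by $\langle\sigma^*p,\eta\rangle=\langle p,\sigma\eta\rangle$. The flow of $\Hv$ is denoted by $e^{t\Hv}$.

\begin{theorem}
\label{th-main}
Let $G$ be a Lie group, and let $H\in C^\infty(\g^*)$ be such that the solutions of~\eqref{eq-system} exist for all positive times. Let $S$ be\\
{\rm (a)} an automorphism of $G$, or\\
{\rm (b)} an anti-automorphism of $G$,\\
and suppose that $\sigma=d_{\id}S$ satisfies $H\circ\sigma^*=H$. Put
$$
s(p,t)=
\begin{cases}
(\sigma^*p,\,t) & \text{in case {\rm (a)}},\\
(\sigma^*e^{t\Hv}p,\,t) & \text{in case {\rm (b)}}.
\end{cases}
$$
Then $s$ is a diffeomorphism of $\g^*\times\R_+$ and $\Exp\circ s=S^{-1}\circ\Exp$. Thus $(s,S^{-1})$ is a symmetry of the exponential map, with $\mathcal{W}=\g^*$.
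\end{theorem}

\begin{remark}
Theorem~\ref{th-main} contains~\cite[Theorem~1]{podobryaev}, which asserts the same conclusion for some open dense $\mathcal{W}$ under two further hypotheses. The first is that $\sigma^*$ takes $\Hv$ to $\Hv$ in case~(a) and to $-\Hv$ in case~(b). This holds automatically, see~\eqref{eq-vertical-symmetry}. The second is the condition on $G$ recalled in the Introduction. Every coadjoint stabilizer contains the center of $G$, so that condition excludes, for instance, the group $\SO_3\times\R^2$ of the rolling sphere problem.
\end{remark}

\begin{remark}
\label{rem-existence}
The statement in~\cite{podobryaev} begins with an (anti-)automorphism $\sigma$ of $\g$ and takes $S$ to be the (anti-)automorphism of $G$ with differential $\sigma$. Such an $S$ always exists if $G$ is connected and simply connected. In general its existence is a hypothesis, there as well as here (see Example~\ref{ex-no-lift}).
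\end{remark}

\begin{corollary}
Under the hypotheses of Theorem~\ref{th-main}, let $H$ be the maximized Hamiltonian of problem~\eqref{eq-problem}, and let $s(p,t)=(\tilde p,t)$. Then the trajectories $\Exp(p,\cdot)$ and $\Exp(\tilde p,\cdot)$ have equal cost on $[0,t]$. If they are distinct on $[0,t]$ and $S$ fixes $\Exp(p,t)$, then this point is a Maxwell point.
\end{corollary}

\begin{proof}
Along an extremal, $F(u_\tau)=d_{p_\tau}H$ and $u_\tau$ attains the maximum that defines $H(p_\tau)$. Hence $\varphi(u_\tau)=\ell(p_\tau)$, where $\ell(p)=\langle p,d_pH\rangle-H(p)$. The linear map $\sigma^*$ preserves $H$, so it preserves $\ell$. By~\eqref{eq-curve} below, the covector of the second extremal is $\sigma^*p_\tau$ or $\sigma^*p_{t-\tau}$. So the two costs agree. The second trajectory ends at $S^{-1}(\Exp(p,t))$, which gives the last claim.
\end{proof}

\section{\label{section-proof}Proof of Theorem~\ref{th-main}}

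Put $\eps=1$ in case~(a) and $\eps=-1$ in case~(b). In both cases
$$
A(g)=S^{-1}(g^{\eps})
$$
is an automorphism of $G$, with $d_{\id}A=\eps\sigma^{-1}$, and $\sigma[\xi,\eta]=\eps[\sigma\xi,\sigma\eta]$ for $\xi,\eta\in\g$.

Differentiating $H\circ\sigma^*=H$ gives
\begin{equation}
\label{eq-differential}
d_{\sigma^*p}H=\sigma^{-1}d_pH.
\end{equation}
So by~\eqref{eq-vertical} we have $\langle\Hv(\sigma^*p),\eta\rangle=\langle p,\sigma[\sigma^{-1}d_pH,\eta]\rangle=\eps\langle p,[d_pH,\sigma\eta]\rangle$, that is,
\begin{equation}
\label{eq-vertical-symmetry}
\Hv(\sigma^*p)=\eps\,\sigma^*\Hv(p).
\end{equation}

Fix $(p,t)\in\g^*\times\R_+$, and let $(g_\tau,p_\tau)$ be the solution of~\eqref{eq-system} starting at $(\id,p)$. Put $c=0$ in case~(a) and $c=t$ in case~(b). For $\tau\in[0,t]$ write $r=c+\eps\tau\in[0,t]$ and define
\begin{equation}
\label{eq-curve}
\tilde g_\tau=A(g_c^{-1}g_r), \qquad \tilde p_\tau=\sigma^*p_r.
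\end{equation}
This curve also solves~\eqref{eq-system}. Indeed, $\tilde g_\tau^{-1}\tilde g_{\tau+\delta}=A(g_r^{-1}g_{r+\eps\delta})$, because $A$ is an automorphism. Differentiating at $\delta=0$ gives the first of the equations
\begin{align*}
\tilde g_\tau^{-1}\dot{\tilde g}_\tau&=(\eps\sigma^{-1})(\eps\,d_{p_r}H)\stackrel{\eqref{eq-differential}}{=}d_{\tilde p_\tau}H,\\
\dot{\tilde p}_\tau&=\eps\,\sigma^*\Hv(p_r)\stackrel{\eqref{eq-vertical-symmetry}}{=}\Hv(\tilde p_\tau),
\end{align*}
and the second comes directly from~\eqref{eq-curve}. Since $\tilde g_0=\id$ and $(\tilde p_0,t)=s(p,t)$, uniqueness of solutions yields
$$
\Exp(s(p,t))=\tilde g_t=A(g_t^{\eps})=S^{-1}(g_t)=S^{-1}(\Exp(p,t)).
$$

It remains to invert the smooth map $s$. The map $S^{-1}$ satisfies the same hypotheses as $S$; let $s'$ be the smooth map associated with it. Then $s'\circ s$ is the identity. This is clear in case~(a), and in case~(b) it follows from $e^{t\Hv}\tilde p_0=\tilde p_t=\sigma^*p$. Exchanging $S$ and $S^{-1}$ shows that $s\circ s'$ is the identity too. \hfill$\Box$

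\begin{remark}
\label{rem-incomplete}
If some solutions of~\eqref{eq-system} do not exist for all positive times, then $\Exp$ is defined on an open subset $D\subset\g^*\times\R_+$. Formula~\eqref{eq-curve} uses only the interval $[0,t]$, so $s$ and $s'$ map $D$ into $D$. The same proof then gives Theorem~\ref{th-main} with $D$ in place of $\g^*\times\R_+$.
\end{remark}

\section{\label{section-examples}Examples on semi-direct products}

For a connected closed subgroup $K\subset\CC^*$ with Lie algebra $\mathfrak{k}\subset\CC$, let $G_K=\CC\rtimes K$ be the group of maps $z\mapsto az+v$, where $v\in\CC$ and $a\in K$. Its Lie algebra consists of the pairs $(w,\alpha)\in\CC\times\mathfrak{k}$, and
$$
\Ad_{(v,a)}(w,\alpha)=(aw-\alpha v,\alpha).
$$
Write a covector as $\langle p,(w,\alpha)\rangle=\re(mw+\mu\alpha)$. If $m=0$, its coadjoint stabilizer is the whole group. If $m\neq0$, the stabilizer is
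\begin{equation}
\label{eq-stabilizer}
\{(v,1) \mid \re(mv\alpha)=0 \ \text{for all} \ \alpha\in\mathfrak{k}\}.
\end{equation}

\begin{example}
Let $K$ be the unit circle. Then $G_K=\SE_2$, with coordinates $v=x+iy$, $a=e^{i\theta}$. Take the sub-Riemannian Hamiltonian $H=\frac12(p_x^2+p_\theta^2)$ and the involutive automorphism $A(x,y,\theta)=(-x,y,-\theta)$. The anti-automorphism $S(g)=A(g^{-1})$ has $\sigma=\mathrm{diag}(1,-1,1)$, so $\sigma^*$ preserves $H$. The curve $\tilde g_\tau=A(g_t^{-1}g_{t-\tau})$ of~\eqref{eq-curve} is
\begin{align*}
\tilde x_\tau&=(x_t-x_{t-\tau})\cos\theta_t+(y_t-y_{t-\tau})\sin\theta_t,\\
\tilde y_\tau&=(x_t-x_{t-\tau})\sin\theta_t-(y_t-y_{t-\tau})\cos\theta_t,\\
\tilde\theta_\tau&=\theta_t-\theta_{t-\tau}.
\end{align*}
This is the first of the seven reflected trajectories in~\cite[Proposition~5.2]{moiseev-sachkov}.
\end{example}

\begin{example}
Let $K$ be the group of positive reals. By~\eqref{eq-stabilizer} the generic stabilizer is the line $\{(v,1)\mid\re(mv)=0\}$, so $G_K$ satisfies the condition of~\cite[Theorem~1]{podobryaev}. For such groups the proof of case~(b) in~\cite{podobryaev} treats the covectors $p$ whose stabilizer has a one-dimensional Lie algebra $\g_p$ with $p(\g_p)\neq0$. The last condition is needed to normalize the connections. Here $\g_p=\{(w,0)\mid\re(mw)=0\}$ lies in $\ker p$ whenever $m\neq0$, so there are no such covectors. Thus that argument does not reach this group, whereas the proof in Section~\ref{section-proof} applies unchanged.
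\end{example}

\begin{example}
\label{ex-no-lift}
Let $G=G_{\CC^*}\times\R$. By~\eqref{eq-stabilizer} its generic stabilizer is the factor $\R$, which is connected and one-dimensional. The map
$$
\sigma(w,\alpha,\beta)=(w,\alpha,\im\alpha-\beta)
$$
is an automorphism of $\g$, since the factor $\R$ is central and $\alpha=\beta=0$ on all commutators. It is an involution, so by averaging we get a positive definite quadratic Hamiltonian preserved by $\pm\sigma^*$. But for $\xi=(0,2\pi i,0)$ we have $\exp\xi=\id$ and $\exp(\pm\sigma\xi)\neq\id$. Hence $\sigma$ is not the differential of an automorphism of $G$, and $-\sigma$ is not the differential of an anti-automorphism. So the existence of $S$ does not follow from the other hypotheses of~\cite[Theorem~1]{podobryaev}, as claimed in Remark~\ref{rem-existence}.
\end{example}

\end{document}
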